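# Automata, Matching and the Ideal Free Distribution: The Memory Needed to Approximate Both

Claude

*Autonomous unpublished manuscript*

Thuijsman, Peleg, Amitai and Shmida proposed that one simple rule makes a bee obey the Matching Law when alone and the Ideal Free Distribution (IFD) in company, and they asked what general finite automata can achieve in this respect. We determine, up to a constant factor, the number of states needed to approximate both. In our model a bee is a deterministic automaton that observes only whether its flower is full or empty. There is a fixed number of patches, all used at the IFD, and the chance of a full flower is an unknown, smooth, decreasing function of crowding, subject to fixed bounds. We prove that order $\log(1/\delta)$ states are necessary and sufficient for one automaton to match within $\delta$ when alone and to keep a continuum of bees, all starting together, within time-average distance $\delta$ of the IFD. With high probability, large finite communities do the same over long finite horizons. The community succeeds by producing rare bursts of crowding which amplify payoff differences too small for any of its members to act on. Such unrest is unavoidable: matching bees cannot settle near an IFD that is far from uniform, however many states they have.

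## 1. Introduction

Two kinds of foraging experiment appear to give opposite verdicts on the rationality of animals. In the first, a single animal chooses repeatedly among sources that reward it with fixed probabilities. It often divides its visits in proportion to these probabilities, although it would earn more by keeping to the best source. Following Thuijsman *et al.* (1995), we call this the Matching Law. In the second, many animals compete for the sources. They tend to spread out until all sources pay equally well. This is the Ideal Free Distribution (IFD: Fretwell & Lucas, 1970), at which no animal can gain by moving.

Thuijsman *et al.* (1995) suggested that both observations come from the same boundedly rational rule, with competition making up for the limitations of the individual. They gave two examples. Their $\epsilon$-sampling strategy reaches the IFD when bees observe their exact share of nectar and remember a real number. Their failures strategy is a finite automaton, but it has to be tuned to the reward probabilities in order to match, and under competition its IFD result is static. They defined a general foraging automaton, which sees only full and empty flowers, and left open which matching and IFD results such automata allow.

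There is a basic obstacle. At the IFD all patches look alike, whatever their sizes. A matching bee therefore tends to visit them equally often, and a community of such bees moves away from the IFD. Moreover, an automaton with $m$ states hardly responds to payoff differences much smaller than $1/m$. One might thus expect that matching and the IFD are incompatible, and that $1/m$ is in any case the limit of accuracy.

We show that both expectations are correct for a community that comes to rest, and that both are false in general. We consider a fixed number of patches, all used at the IFD, whose yields decrease smoothly with crowding within fixed bounds. The bees form a continuum and start in the same state at the same time. Our main result (Theorem 3.2) is that, for all large $m$, there is one deterministic automaton with at most $m$ states which matches up to an error $e^{-cm}$ when alone, and keeps the community within time-average distance $e^{-cm}$ of the IFD. Apart from the constant $c$, no automaton does better (Theorem 2.4).

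The automaton will be called the *alarm strategy*. Each bee alternates between two favorite patches. The order of the two visits does not affect its own visit frequencies, but if many bees prefer the same order, others notice it in their chances of finding nectar. Through this channel the community runs a slow oscillator, and once in each cycle it amplifies the differences between patches until individuals can act on them. A single bee receives no such signal, and its behavior reduces to matching.

Section 2 gives the model and the limits that apply to general automata. Section 3 treats the alarm strategy, including finite communities. Related literature is discussed in Section 4.

## 2. General Foraging Automata

Fix the number of patches $k\ge2$ and a number $\eta\in(0,1/(4k)]$. The letters $c$ and $C$, and the notation $O(\cdot)$, refer to positive constants that depend only on $k$ and $\eta$ and may change from line to line. The norm $\|\cdot\|$ is the sum of absolute values.

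**DEFINITION 2.1.** *A foraging automaton consists of a finite set $S$ partitioned into $S_1,\dots,S_k$, an initial state, and a map $T:S\times\{0,1\}\to S$. A bee in state $s\in S_i$ visits a flower in patch $i$. It moves to $T(s,1)$ if the flower is full and to $T(s,0)$ if it is empty. Every state is assumed to be reachable from the initial state.*

If flowers in patch $i$ are full with probability $p_i\in(0,1)$, independently at each visit, then the state is a Markov chain. We write $M(p)$ for its transition matrix. Its recurrent classes do not depend on $p$.

In a community the probability $p_i$ depends on the fraction of bees in patch $i$. An *environment* is a list of twice continuously differentiable functions $p_i:[0,1]\to[\eta,1-\eta]$ such that

(i) $\eta\le -p_i'\le1/\eta$ and $|p_i''|\le1/\eta$;

(ii) there is a probability vector $x^*$ with all $x_i^*\ge\eta$ and $p_1(x_1^*)=\dots=p_k(x_k^*)$.

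The vector $x^*$ is the IFD. For instance, nectar supplies $y_i$ and $p_i(x)=y_i/(2y_i+x)$ give an environment for small $\eta$, with $x^*$ proportional to the supplies. We write $p(x)=(p_i(x_i))_i$.

For any probability vector $x$, choose $j$ maximizing $x_j-x_j^*$ and $i$ with $x_i\le x_i^*$. Then

$$x_j\ge\eta,\qquad p_i(x_i)-p_j(x_j)\ge\frac{\eta}{2k}\|x-x^*\|.\tag{1}$$

A continuum of bees using the same automaton has a distribution $\mu_t$ over $S$ at stage $t$, which evolves by

$$\mu_{t+1}=\mu_tM\big(p(X(t))\big),\qquad X_i(t)=\mu_t(S_i).\tag{2}$$

Unless we say otherwise, all bees begin in the initial state. The average distance from the IFD is

$$D(t)=\frac1t\sum_{t'<t}\|X(t')-x^*\|.$$

**DEFINITION 2.2.** *An automaton is $\delta$-matching if, for every fixed $p\in[\eta,1-\eta]^k$, the vector of long-run visit frequencies of a single bee is almost surely within $\delta$ of $p/\sum_ip_i$. It is $\delta$-ideal if $\limsup_tD(t)\le\delta$ in every environment.*

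The payoffs of two patches at stage $t$ differ by at most $\|X(t)-x^*\|/\eta$. Hence in a $\delta$-ideal community no bee can gain more than $\delta/\eta$ per visit in the long run by using another strategy, even one with unlimited memory.

We begin with the obstacle mentioned in the Introduction. Let $x^\circ=(1/k,\dots,1/k)$.

**THEOREM 2.3.** *Suppose that the automaton is $\delta$-matching and that, from some initial distribution, $X(t)$ converges to $x$. Then*

$$\Big\|x-\frac{p(x)}{\sum_ip_i(x_i)}\Big\|\le\delta\qquad\text{and}\qquad\|x^*-x^\circ\|\le\delta+(1+\eta^{-2})\|x-x^*\|.$$

*Proof.* Any limit point of the time averages of $\mu_t$ is stationary for $M(p(x))$. It is therefore a mixture of the stationary distributions of the recurrent classes. A single bee enters each class with positive probability, so each class matches within $\delta$. This gives the first inequality. The second follows because the coordinates of $p(x^*)$ are equal, so that $p(x)/\sum_ip_i(x_i)$ is within $\eta^{-2}\|x-x^*\|$ of $x^\circ$. □

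With equal sharing, $p_i=y_i/x_i$, exact matching at rest would make $x_i$ proportional to $\sqrt{y_i}$, whereas the IFD is proportional to $y_i$.

### LIMITS ON ACCURACY

We shall use the Markov chain tree theorem (see Leighton & Rivest, 1986). It says that in an irreducible chain the stationary probability of $s$ is proportional to the sum, over spanning trees directed towards $s$, of the products of their transition probabilities. It has the following immediate consequence.

(∗) If the off-diagonal entries of an irreducible chain with at most $m$ states are multiplied by factors in $[1-\lambda,1+\lambda]$, where $\lambda\le1/2$, then the stationary distribution changes in norm by at most $e^{4m\lambda}-1$.

**THEOREM 2.4.** *Let an automaton with $m$ states be $\frac14$-matching, or have a single recurrent class. Then there is an environment in which*

*(i) $\limsup_tD(t)\ge e^{-Cm}$, and*

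*(ii) $\limsup_t\|X(t)-x^*\|\ge1/(5m)$.*

*Moreover, (iii) for some fixed $p\in[\eta,1-\eta]^k$, a single bee earns in the long run at least $1/(160m)$ per visit less than $\max_ip_i$.*

*Proof.* Let $M=M(\frac12,\dots,\frac12)$. Under either hypothesis there is a probability vector $f$ such that every stationary distribution of $M$ has visit frequencies within $1/4$ of $f$.

Consider the vectors with one coordinate equal to $1-(k-1)\eta$ and the others equal to $\eta$. Any two are at distance at least $3/2$, so one of them, $x^*$, is at distance at least $3/4$ from $f$. Take the environment

$$p_i(x)=\tfrac12-\tfrac18(x-x_i^*).\tag{3}$$

Every stationary distribution of $M$ then has visit frequencies at distance at least $1/2$ from the IFD.

(i) Let $\delta=\limsup D(t)$ and let $\bar\mu$ be a limit point of the time averages of $\mu_t$. Its visit frequencies are within $\delta$ of $x^*$, and (2) gives $\|\bar\mu M-\bar\mu\|\le\delta$.

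Put $W=(I+M)/2$ and $\Pi=\lim W^t$. All positive entries of $W$ are at least $1/4$. Thus, in $m$ steps of $W$, every state leads into a recurrent class with probability at least $4^{-m}$, and within a class every state leads to every state with probability at least $4^{-m}$. Hence $\sum_t\|W^t-\Pi\|\le Cm4^m$, in the maximum row norm. Since

$$\bar\mu-\bar\mu\Pi=\sum_{t\ge0}(\bar\mu-\bar\mu W)(W^t-\Pi)$$

and $\bar\mu\Pi$ is stationary for $M$, we get $1/2\le\delta+Cm4^m\delta$.

(ii) Let $\Delta=\limsup\|X(t)-x^*\|$. Along a subsequence, the time averages of $\mu_t(s)$ and $\mu_t(s)p_i(X_i(t))$, for $s\in S_i$, converge to $\bar\mu(s)$ and $\bar\mu(s)\bar p(s)$, where $|\bar p(s)-\frac12|\le\Delta/8$. Then $\bar\mu$ is stationary for the chain in which state $s$ finds a full flower with probability $\bar p(s)$. Applying (∗) to each recurrent class gives $1/2\le\Delta+e^{m\Delta}-1$. This fails if $m\Delta\le1/5$.

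(iii) Choose $i$ with $f_i\le1/2$. Let $p_i=\frac12+\frac1{40m}$ and let the other probabilities be $\frac12$. By (∗), patch $i$ is visited with frequency at most $\frac12+\frac18+\frac12(e^{1/5}-1)<\frac34$. Every other visit loses $1/(40m)$. □

### THE FAILURES STRATEGY

The failures strategy with patience $b$ moves from patch $i$ to patch $i+1\pmod k$ after $b$ consecutive empty flowers. It has $kb$ states and one recurrent class. The next theorem supplies a dynamic result for it whenever total intake in a patch increases with the number of bees. Since (3) has this property, the order $1/m$ in Theorem 2.4(ii) is sharp for such environments.

**THEOREM 2.5.** *Suppose that $(xp_i(x))'>0$ on $[0,1]$ for all $i$. Under the failures strategy, from any initial distribution, $X(t)$ converges to a point within $C/b$ of the IFD.*

*Proof.* For $0\le j\le b$, let $N_{ij}(t)$ be the total mass of departures from patch $i$ before stage $t$, plus the mass now in patch $i$ whose current run of failures is at least $j$. Then $N_{i0}=X_i(0)+N_{i-1,b}$ and $X_i=N_{i0}-N_{ib}$. For $j\ge1$,

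$$N_{ij}(t+1)=N_{ib}+(1-p_i(X_i))\,w,\qquad w=N_{i,j-1}-N_{ib}\in[0,X_i],$$

with the right side taken at stage $t$. Its derivatives with respect to the arguments $N_{i,j-1}$, $N_{i0}$ and $N_{ib}$ are $1-p_i$, $-p_i'w$ and $p_i+p_i'w$. They are nonnegative and add up to 1, and the first and last are bounded away from 0.

Integrating along the segment from $N(t)$ to $N(t+1)$, we see that the increments $d(t)=N(t+1)-N(t)$, with $j\geq 1$, satisfy $d(t+1)=J_td(t)$ for stochastic matrices $J_t$. Their entries are bounded below on a fixed cycle through all $kb$ coordinates, and on loops at the coordinates $(i,b)$. Products of $(kb)^2$ consecutive matrices therefore have all entries bounded below, so $\max d(t)-\min d(t)$ decreases geometrically. Hence each state mass $N_{ij}-N_{i,j+1}$ converges.

The limit is stationary, so $X_i$ is proportional to the mean stay $\sum_{l=1}^b(1-p_i)^{-l}$. This lies between $(1-p_i)^{-b}$ and $(1-p_i)^{-b}/\eta$. For the pair $i,j$ in (1) we obtain $1/\eta\ge X_i/X_j\ge\eta e^{b(p_i-p_j)}$, and the bound follows. □

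## 3. The Alarm Strategy

A bee using the alarm strategy has the following *registers*:

- two *homes* $H_1,H_2\in\{1,\dots,k\}$;
- an *alarm* $A\in\{-1,+1\}$;
- a *voice* $Z\in\{0,1\}$;
- for each $i<j$ an *opinion* $V_{ij}\in\{-1,+1\}$, where $+1$ means that $i$ is better than $j$. We put $V_{ji}=-V_{ij}$.

The mechanism is roughly this. Bees slowly acquire a voice. When enough of them have one, a small excess of positive alarms reinforces itself and becomes large. While it is large, small majorities of opinion reinforce themselves as well, and a few bees move a home to a patch that the majority prefers. The alarm also silences the bees, and so it ends. The length of the cycle is recorded in the fraction of bees with a voice, and no individual has to count it.

The strategy has integer parameters $r$ and $n\le n_1\le n_2\le n_3$, chosen below.

**DEFINITION 3.1.** *The alarm strategy is given by the following rules.*

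*(i) Routine. Stages are grouped in pairs. In a plain pair the routine is to visit $H_1$ and then $H_2$. A round consists of $k$ pairs, numbered $\ell=1,\dots,k$. It carries a signal $\sigma$, which is one of $0$, $ZA$ and $AV_{ij}$, evaluated by each bee on its own registers. In pair $\ell$ the routine is as in a plain pair, with one exception. If $\sigma\ne0$ and exactly one home is $\ell$, the bee visits its two homes with $\ell$ second if $\sigma=+1$, and with $\ell$ first if $\sigma=-1$.*

*(ii) Tests. A test consists of a lottery, then some rounds, and possibly a final look at one patch. Every bee enters every test as a scout. A scout replaces the first visit of each pair by a prescribed visit. If this flower is empty, the bee drops out and follows the routine for the rest of the test. A bee that is still a scout at the end passes the test and executes the assignment belonging to it.*

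*(iii) Prescribed visits. The lottery consists of $k$ blocks of $n_3$ plain pairs, and in block $b=0,\dots,k-1$ the prescribed patch is $H_1+b\pmod k$. In pair $\ell$ of a round it is $\ell$. A look at $i$ is one plain pair with prescribed patch $i$.*

*(iv) Days. A day consists of all tests of Table 1, in a fixed order. Days are repeated forever.*

*(v) Start. Before the first day the bee visits patch 1 twice. The two visits set $H_1$ and $H_2$ respectively, to 1 if the flower is full and to 2 otherwise. Initially $A=+1$, $Z=0$ and $V_{ij}=+1$ for $i<j$.*

TABLE 1. *The tests of one day. Rounds not listed as signaling carry the signal 0. The last column is explained in eqn (5).*

| Assignment | Number of tests | Rounds | Signaling rounds | Look | Rate per test |
|---|---|---|---|---|---|
| $A:=+1$ | 1 | $r$ | $r$ with $ZA$ | | $L(za)^r$ |
| $A:=+1$ | 3 | $r$ | | | $1$ |
| $A:=+1$ | 1 | $r+2n$ | | | $\beta$ |
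| $A:=-1$ | 4 | $r$ | | | $1$ |
| $Z:=1$ | 1 | $r+n_2$ | | | $\varepsilon$ |
| $Z:=0$ | 1 | $r+n_2$ | $n$ with $ZA$ | | $\varepsilon L(za)^n$ |
| $V_{ij}:=+1$ | 1 per ordered pair $i\ne j$ | $r$ | $r$ with $AV_{ij}$ | $i$ | $p_iL(av_{ij})^r$ |
| if $H=j$, then $H:=i$ | 1 per home $H$ and ordered pair $i\ne j$ | $r+5n_2$ | $n_1$ with $AV_{ij}$ | $i$ | $\gamma p_iL(av_{ij})^{n_1}$ |

After the start, a state consists of the position within the day, the registers, and one bit saying whether the bee is a scout. Thus we have a foraging automaton in the sense of Definition 2.1.

It has a single recurrent class. Indeed, from any state the bee may finish the day and then pass just the tests that set $A=+1$, $Z=1$ and $V_{ij}=+1$ for $i<j$, and those that move a home to patch 1. This always leads to the same state.

In a community of $N$ bees, $X_i(t)$ will denote the actual fraction in patch $i$. Each of these bees finds a full flower independently with probability $p_i(X_i(t))$.

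**THEOREM 3.2.** *There is a constant $C=C(k,\eta)$ such that, for every $\delta\in(0,\frac14]$, the alarm strategy with suitable parameters has at most $C\log(1/\delta)$ states and the following properties.*

*(i) It is $\delta$-matching.*

*(ii) In every environment, a continuum of bees starting together has $D(t)\le\delta$ for all $t\ge\delta^{-C}$.*

*(iii) In every environment and for each $t\ge\delta^{-C}$, a community of $N$ bees starting together has $D(t)\le\delta$ with probability at least $1-t\,\delta^{-C}\exp(-\delta^CN)$.*

*Together with Theorem 2.4(i), this shows that the least number of states of an automaton that is both $\delta$-matching and $\delta$-ideal is of order $\log(1/\delta)$.*

The proof takes up the rest of this section.

### THE SIGNALS

Suppose for the moment that the registers are independent across the population and that both homes have distribution $x$. Let $a$, $z$ and $v_{ij}$ be the means of $A$, $Z$ and $V_{ij}$. The mean $s$ of a signal is then $0$, $za$ or $av_{ij}$.

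If all bees follow the routine, the fractions at the first stage of pair $\ell$ are

$$x_\ell-sx_\ell(1-x_\ell)\ \text{ in patch }\ell,\qquad x_i+sx_ix_\ell\ \text{ in patch }i\ne\ell.\tag{4}$$

At the second stage $s$ is replaced by $-s$. Both distributions are within $|a|$ of $x$. Define

$$\omega=\prod_\ell p_\ell(x_\ell),\qquad L(s)=\frac1\omega\prod_\ell p_\ell\big(x_\ell-sx_\ell(1-x_\ell)\big),$$

$$p_i=p_i(x_i),\qquad\beta=\omega^{2n},\qquad\varepsilon=\omega^{n_2},\qquad\gamma=\varepsilon^5.\tag{5}$$

A scout survives the lottery with probability $\omega^{n_3}$, whatever its homes, and a round with probability $\omega L(s)$. The rates in Table 1 are the resulting probabilities of passing, divided by $\omega^{n_3+r}$.

Put $g_1=\eta^2/4$ and $g_2=\eta^{-2}$. If $\max_ix_i\le1-\eta/4$, then $\eta/4\le\sum_\ell x_\ell(1-x_\ell)\le1$, and so on $[-1,1]$

$$g_1\le(\log L)'\le g_2,\qquad|(\log L)''|\le2\eta^{-4}.\tag{6}$$

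Also, $\log\omega$, $\log L(s)$ and $L'(0)$ are Lipschitz functions of $x$, with constant $C$. We take $r=\lceil64\eta^{-8}\rceil$. Then $rg_1\ge64$, and (6) implies that $L^{r/2}$ is convex.

Finally, put

$$\alpha=(1-\eta)^{kn},\qquad\theta=(1-\eta)^{n_3},\qquad q=\eta^{k(r+5n_2)+1}.$$

Note that $\beta\le\alpha^2$. We choose $n_1,n_2,n_3$, in this order, as constant multiples of $n$ so large that, for all $\omega\in[\eta^k,(1-\eta)^k]$,

$$g_1n_1/8\ge(g_2+2)n,\qquad\varepsilon e^{g_2n_1}\le\beta e^{-n},\qquad\theta\le q\gamma^2.\tag{7}$$

A day then has $O(n)$ stages and the automaton has $O(n)$ states. From now on $n$ is sufficiently large in terms of $k$ and $\eta$.

### THE SINGLE BEE

**LEMMA 3.3.** *The alarm strategy is $C\theta$-matching.*

*Proof.* With fixed probabilities $p$, tests are passed independently, and with probabilities that do not depend on the registers. Let $w=(\prod_\ell p_\ell)^{n_3+r+5n_2}\le\theta$. Observed once a day, each home is a Markov chain that moves from $j$ to $i\ne j$ with probability $wp_i(1+O(w))$. Without the error factor its stationary distribution would be $p/\sum_ip_i$. By (∗), the true one differs from this by $O(w)$.

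In the first block of a lottery the prescribed visit is the routine visit, and the bee survives this block with probability at most $\theta$. Hence, apart from a long-run fraction $O(\theta)$ of the days, it follows the routine all day and visits each of its homes in half of the stages. □

### FROM BEES TO RATES

In a community the registers are not exactly independent, and scouts disturb the occupancies. We show that these effects remain small for all time.

**LEMMA 3.4.** *For a continuum of bees there are times $0=\tau_0<\tau_1<\cdots$ and a continuous path $\nu(\tau)$ of distributions of the registers, starting from the distribution given by rule (v), with the following properties.*

*(i) Under $\nu(\tau)$ the registers are independent and both homes have the same distribution. Write $x,a,z,v_{ij}$ for the corresponding quantities.*

*(ii) The path is the law of a continuous-time process in which each assignment is executed at a rate within a factor $1\pm\gamma$ of the rate in Table 1.*

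*(iii) For $\tau\in[\tau_d,\tau_{d+1}]$, the length $\tau_{d+1}-\tau_d$ is within a factor $1\pm\gamma$ of $\omega^{n_3+r}$, and $\|X(t)-x\|\le|a|+\gamma$ at every stage $t$ of day $d$.*

*Proof.* Let $\rho_d$ be the true distribution of the registers at the start of day $d$. Call an occupancy *nominal* if it is computed as though all bees followed the routine with registers distributed as $\rho_d$. In each test, only a fraction at most $\theta$ of the bees survives the first block, and only these can leave the routine or change a register. The number of tests is constant, so throughout the day the true occupancies are within $O(\theta)$ of the nominal ones.

Let $w_e$ be the probability of passing test $e$ at nominal occupancies. It is the same for all bees, because a complete lottery prescribes each patch $n_3$ times, always at the first stage of a plain pair. A test has $O(n)$ stages. Therefore every bee, whatever its history, passes test $e$ with probability $w_e(1+O(n\theta))$.

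Let $\omega_d$ be the nominal probability of surviving a round with signal 0, and put $h_d=\omega_d^{n_3+r}\le\theta$. Then $q\le w_e/h_d\le C$. Let $Q_d$ be the generator that executes the assignment of each test $e$ at rate $w_e/h_d$. Passing two tests in one day has probability $O(h_d^2)$, so

$$\|\rho_{d+1}-\rho_de^{h_dQ_d}\|\le Cn\theta h_d.\tag{8}$$

Put $\tau_{d+1}=\tau_d+h_d$, let $\nu(0)=\rho_0$, and let $\dot\nu=\nu Q_d$ on $[\tau_d,\tau_{d+1}]$. Under $Q_d$ the registers evolve independently, and the two homes have equal rates. Property (i) holds at the start, and hence always.

Each register has a value to which it jumps, from any other value, at rate at least $q$. By coupling, any two distributions evolving under the generators $Q_d$ for a time $\tau$ have their distance multiplied by at most $Ce^{-q\tau}$. Summing the errors (8) gives

$$\|\rho_d-\nu(\tau_d)\|\le Cn\theta\sum_{d'<d}h_{d'}e^{-q(\tau_d-\tau_{d'+1})}\le Cn\theta/q\le Cn\gamma^2.$$

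Within a day $\nu$ moves by $O(\theta)$. Thus both the nominal and the true occupancies agree with those in (4) up to $O(n\gamma^2)$. The numbers $h_d$ and $w_e$ are products of $O(n)$ probabilities, so they agree with the values computed from $\nu(\tau)$ up to factors $1+O(n^2\gamma^2)$. Since $n^2\gamma\to0$, properties (ii) and (iii) follow. □

We study this path over time intervals of length at most $1/\varepsilon$. Let $y$ be the value of $x$ at the beginning of such an interval, and suppose that $\max_iy_i\le1-\eta/4$. During the interval we keep all quantities in (5) fixed at their values at $y$.

As long as

$$\|x-y\|\le\varepsilon^3,\tag{9}$$

the true rates are within factors $1+O(n\varepsilon^3)$ of those computed at $y$. By (7), the speed of $x$ is then at most $C\gamma e^{g_2n_1}<\varepsilon^4$. Hence (9) holds throughout the interval. Writing $\pm\zeta$ for a term of absolute value at most $\zeta$, and using (7) again, we obtain

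$$\dot a=(1-a)\big(L(za)^r-1+\beta\big)-8a\pm\varepsilon^2,\tag{10}$$

$$\dot z=\varepsilon\big(1-z-zL(za)^n\big)\pm\varepsilon^2,\tag{11}$$

$$\dot v_{ij}=(1-v_{ij})p_iL(av_{ij})^r-(1+v_{ij})p_jL(-av_{ij})^r\pm\varepsilon^2,\tag{12}$$

$$\dot x_i=\gamma\sum_{j\ne i}\big[y_jp_iL(av_{ij})^{n_1}-y_ip_jL(av_{ji})^{n_1}\big]\pm\gamma\varepsilon^2.\tag{13}$$

### THE ALARM CYCLE

Define the *gain* $u=rL'(0)z/8$. It satisfies $8z\le u\le Cz$, and a small alarm reinforces itself when $u>1$. Let $\kappa=1/512$. We call the community *ready* if $0\le a\le\alpha$ and $u\le1-\kappa$, where $u$ is computed at the current $x$.

**LEMMA 3.5.** *Suppose that at some time $\max_ix_i\le1-\eta/4$ and $0\le a\le\alpha$. Then within time $1/\varepsilon$ the community completes a cycle, during which $a\ge0$ and at the end of which it is ready. The cycle consists of*

*(i) a calm phase, in which $a\le\alpha$, and which lasts at least $c/\varepsilon$ if the community was ready at the beginning;*

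*(ii) an alarm phase, which lasts at most $e^{-cn}/\varepsilon$ and contains an interval of length at least $ce^{-g_2n}/\varepsilon$ on which $a\ge1/4$.*

*Proof.* At $a=0$ we have $\dot a\ge\beta-\varepsilon^2>0$, so $a$ stays nonnegative.

Convexity of $L^{r/2}$ gives $L(za)^r\ge(1+4ua)^2$. For $a\le1/4$ and $u\ge3/4$ we have $16u^2(1-a)-8u\ge1/2$. Hence (10) yields

$$\dot a\ge\beta/2+8(u-1)a+a^2/2\qquad\text{if }a\le\tfrac14,\ u\ge\tfrac34.\tag{14}$$

Choose a constant $C_0\ge1$ such that, on $[0,1]$, the function $L(s)^r-1$ is at most $C_0s$ and at most $rL'(0)s+C_0s^2$. Put $z_1=4/C_0$. Then $z\le z_1$ implies $u\le1/2$, and

$$\dot a\le2\alpha^2+8(u-1)a+C_0a^2,\tag{15}$$

$$\dot a\le2\alpha^2-4a\qquad\text{if }z\le z_1.\tag{16}$$

By (11), we always have

$$-C\varepsilon e^{g_2n}\le\dot u\le C\varepsilon.\tag{17}$$

Let $K=64C_0$. If $a\le K\alpha$ and $u\le2$, then $z\le1/4$ and $L(za)^n\le3/2$. Thus $\dot z\ge\varepsilon/4$, and

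$$\dot u\ge2\varepsilon\qquad\text{if }a\le K\alpha,\ u\le2.\tag{18}$$

*Calm.* The calm phase lasts until the first time at which $u\ge1-C_0\alpha$. Before then, (15) gives $\dot a<0$ at $a=\alpha$, so $a\le\alpha$. By (18) the phase lasts at most $1/(2\varepsilon)$. By (17) it lasts at least $c/\varepsilon$ if initially $u\le1-\kappa$.

*Rise.* As long as $a\le K\alpha$, (18) keeps $u\ge1-C_0\alpha$ and makes $u\ge1$ after a time at most $C_0\alpha/\varepsilon$. From then on $\dot a\ge\beta/2$. So $a$ reaches $K\alpha$ within time $C_0\alpha/\varepsilon+2/\beta$.

Next, if $K\alpha\le a\le1/4$ and $u\ge1-2C_0\alpha$, then (14) gives $\dot a\ge a^2/4$. At this speed $a$ reaches $1/4$ within time $1/\alpha$. In that time $u$ loses at most $C\varepsilon e^{g_2n}/\alpha<C_0\alpha$, by (17) and (7). Therefore $a$ does reach $1/4$, and at that moment $u\ge1-2C_0\alpha$.

*Peak.* At $a=1/4$, (14) gives $\dot a>0$ whenever $u\ge1-4\kappa$. Thus $a\ge1/4$ until $u$ has fallen to $1-4\kappa$. By (17) this takes time at least $ce^{-g_2n}/\varepsilon$.

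*Fall.* Put $a_1=\kappa/C_0$. If $a\ge a_1$ and $z\ge z_1$, then $L(za)^n\ge e^{g_1z_1a_1n}$, and hence

$$\dot z\le-\varepsilon e^{cn}.\tag{19}$$

So, unless $a$ has already fallen to $a_1$, we have $z\le z_1$ after time $e^{-cn}/\varepsilon$. This persists while $a\ge a_1$, and (16) then brings $a$ down to $a_1$ in bounded time.

When $a$ first returns to $a_1$ we have $u\le1-4\kappa$. Indeed, $u$ reached this level before $a$ fell below $1/4$, and (19) prevents it from rising above the level again.

Finally, if $\alpha\le a\le a_1$ and $u\le1-2\kappa$, then (15) gives $\dot a\le-\kappa a$. Hence $a$ reaches $\alpha$ in time $O(n)$, during which $u$ gains only $O(n\varepsilon)$. The cycle ends here, with $u\le1-2\kappa$. Recomputing $u$ at the current $x$ changes it by $O(\varepsilon^3)$, so the community is ready.

By (7), the times spent after the calm phase add up to at most $e^{-cn}/\varepsilon$, for a smaller $c$. In particular, the whole cycle lies within the interval on which (10)–(13) hold. □

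The next lemma shows that the community detects payoff differences as small as $\varepsilon$.

**LEMMA 3.6.** *Suppose that a cycle begins with the community ready, and that $p_i-p_j\ge\varepsilon$. Then $av_{ij}\ge-\alpha$ throughout the cycle, and $av_{ij}\ge1/8$ for a time at least $ce^{-g_2n}/\varepsilon$.*

*Proof.* Write $v=v_{ij}$. At $v=0$, (12) gives $\dot v\ge\varepsilon/2$. So once $v$ is nonnegative, it remains so for the rest of the cycle.

In the calm phase $L(\pm av)^r=1+O(\alpha|v|)$. For $v\le0$ this gives $\dot v\ge\varepsilon/2+\eta|v|$. Hence $v$ becomes nonnegative within time $C\log(1/\varepsilon)=O(n)$, before the calm phase ends. This proves the first claim.

If $a\ge1/4$ and $0\le v\le1/2$, then $L(av)^r\ge1+16v$ and $L(-av)^r\le1$. Therefore

$$\dot v\ge p_i(1+7v)-p_j(1+v)-\varepsilon^2\ge\varepsilon/2+6\eta v.$$

On the interval in Lemma 3.5(ii), $v$ thus reaches $1/2$ in time $O(n)$ and stays at least $1/2$. By (7), this initial time is less than half the length of the interval. □

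### APPROACH TO THE IFD

*Proof of Theorem 3.2(i) and (ii).* At $\tau=0$ we have $a=1$, $z=0$ and $\max_ix_i\le1-\eta$. By (16) and (17), the community is ready after time $O(n)$.

We first check that every cycle begins with $\max_iy_i\le1-\eta/3$, so that Lemma 3.5 can be applied forever. This holds for the first cycle, by (9). Also by (9), a coordinate that begins a cycle below $1-\eta/2$ ends it below $1-\eta/3$. Suppose instead that $y_j\ge1-\eta/2$. Then $y_j\ge x_j^*$, and $y_i\le x_i^*-\eta/2$ for all $i\ne j$. Thus $p_i-p_j\ge\eta^2/2$. By Lemma 3.6,

$$L(av_{ji})^{n_1}\le1.1,\qquad L(av_{ij})^{n_1}\ge0.9\tag{20}$$

throughout the cycle. Equation (13) now gives $\dot x_j/\gamma\le1.1(1-y_j)-0.9\eta y_j+\varepsilon^2<0$, as required.

We now use the potential function

$$\Phi(x)=\sum_i\int_0^{x_i}p_i(\xi)\,d\xi.$$

On probability vectors it takes values in $[0,1]$ and satisfies

$$c\|x-x^*\|^2\le\Phi(x^*)-\Phi(x)\le C\|x-x^*\|^2.\tag{21}$$

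By (9), (13) and Taylor's formula, its change over a cycle is

$$\gamma\int\sum_{i\ne j}y_jp_i\,L(av_{ij})^{n_1}(p_i-p_j)\,d\tau+O(\gamma\varepsilon),\tag{22}$$

where the sum is over ordered pairs.

Every term of the sum is at least $-2$. If $p_j-p_i\ge\varepsilon$, this follows from Lemma 3.6 as in (20). Otherwise the term is at least $-\varepsilon e^{g_2n_1}\ge-1$.

Suppose that $\|y-x^*\|\ge e^{-n}$. By (1) there is a pair with $y_j\ge\eta$ and $p_i-p_j\ge ce^{-n}\ge\varepsilon$. By Lemma 3.6, (6) and (7), the integral of its term is at least

$$c\,e^{-n}e^{g_1n_1/8}e^{-g_2n}/\varepsilon\ge ce^n/\varepsilon.$$

The other terms together contribute at least $-2k^2/\varepsilon$. Hence $\Phi$ increases over the cycle by at least $\gamma/\varepsilon\ge e^{-Cn}$.

It follows that, after at most $e^{Cn}$ cycles, some cycle begins within $e^{-n}$ of $x^*$. A cycle that begins within $e^{-n}$ ends within $2e^{-n}$, and every other cycle increases $\Phi$. By (21) and (9), from then on

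$$\|x-x^*\|\le Ce^{-n}\quad\text{at all times.}$$

We return to the original stages. By Lemma 3.4(iii) and (9), the days of one cycle have equal $\tau$-lengths up to a factor 2, and a cycle contains at most $e^{Cn}$ stages. So does the period before the first cycle. By Lemma 3.5, the alarm phase takes a fraction at most $Ce^{-cn}$ of the stages of a cycle. In the calm phase $\|X(t)-x\|\le\alpha+\gamma$. Altogether,

$$D(t)\le Ce^{-cn}+e^{Cn}/t.\tag{23}$$

Take for $n$ a sufficiently large constant multiple of $\log(1/\delta)$, rounded up. Then (23) gives (ii), and Lemma 3.3 gives (i). □

### FINITELY MANY BEES

*Proof of Theorem 3.2(iii).* Suppose that, at each stage before $t$, the empirical distribution of states is within $\xi$ of the image of the preceding one under (2). After stage $t$, continue the sequence by (2) exactly.

The map (2) has Lipschitz constant at most $1+2/\eta$, and a day has $O(n)$ stages. During each day the sequence therefore stays within $e^{Cn}\xi$ of the solution of (2) that starts from its value at the beginning of that day. Take $\xi=e^{-C'n}$, with the constant $C'$ so large that this error is at most $\theta\eta^{k(n_3+r)}\le\theta h_d$.

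Then (8) and the occupancy estimates in the proof of Lemma 3.4 remain valid. We keep the same $\nu(0)$ as for the continuum. It is within $\theta$ of the empirical $\rho_0$, which adds only $O(\theta)$ to the bound on $\|\rho_d-\nu(\tau_d)\|$. Thus Lemma 3.4 holds, and with it (23).

Given the past, the number of bees entering a given state is a sum of $N$ independent variables with values 0 and 1. By the inequality of Hoeffding (1963), such a sum differs from its mean by more than $\lambda N$ with probability at most $2e^{-2\lambda^2N}$. With $m=O(n)$ states, our supposition therefore fails with probability at most $2mt\exp(-2\xi^2N/m^2)$. This gives the stated bound. □

We remark that the bees never commit themselves to a patch. Suppose that, after $x$ has come close to $x^*$, the environment is replaced by another one between two days of a calm phase. The proof of Lemma 3.4 is unaffected. Lemma 3.5 assumes nothing about the initial gain, so after one cycle the community is ready again. The argument above then applies to the new IFD.

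## 4. Discussion and Related Literature

### THE MATCHING LAW AND THE IFD

Theorem 3.2 confirms the proposal of Thuijsman *et al.* (1995) within their own class of automata. One rule, not tuned to the nectar supplies and receiving the same kind of binary reward in both settings, approximates both laws. The explanation, however, cannot be that individual matching adds up to the IFD at a steady state. Theorem 2.3 excludes this when crowding lowers the yield and the IFD is far from uniform.

Animals commonly underuse rich patches (Kennedy & Gray, 1993). One explanation is a perceptual limit below which payoff differences are ignored (Abrahams, 1986; Collins *et al.*, 2002). Theorem 2.4(ii) derives a limit of this kind from memory, for communities at rest. Theorem 3.2 shows that a limit on individuals need not be a limit on the community. A single bee with the alarm strategy loses order $1/m$ or more in some experiments, yet a community of these bees corrects exponentially small payoff differences.

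### FINITE MEMORY

Rules that switch after a run of failures go back to Robbins (1956). Bounds of the type of Theorem 2.4(iii) are classical (Cover & Hellman, 1970), and we include that part only for comparison. The perturbation bound (∗) is also standard (O'Cinneide, 1993). The use of rare runs of observations in place of a random device, as in our lottery, is familiar from finite-memory testing (Hellman, 1972). The distribution of identical automata over shared resources was studied by simulation as early as Ginzburg *et al.* (1964).

### LEARNING IN GROUPS

The closest work known to us is that of Dornhaus *et al.* (2018). Their ants act in synchronized phases and receive noisy signals that a task has too many or too few workers. They use deliberate oscillations, show that oscillations are unavoidable, and obtain accuracy $\delta$ with order $\log(1/\delta)$ *bits*, that is, with polynomially many states. They also give a lower bound of the same order. Their feedback and their measure of accuracy differ from ours, so the bounds cannot be compared directly. In the foraging model, $\log_2\log(1/\delta)+O(1)$ bits are enough, because the slow clock and the fine comparisons are both carried by the population.

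Su *et al.* (2018) show that agents with bounded memory can learn the best arm of a bandit together, provided that they can observe one another's preferences. Wilkerson (2026) reports simulations in which a swarm with explicit recruitment approximates the shape of the IFD. Our bees observe nothing except their own flowers. Signaling through one's effect on the payoffs of others was used by Boursier & Perchet (2019), for synchronized players with individual ranks and unrestricted memory.

Two further ingredients are borrowed. Fast self-excitation combined with slow exhaustion is a standard source of population bursts (e.g. Tsodyks *et al.*, 2000). The function $\Phi$ is the potential of Beckmann *et al.* (1956), whose discrete counterpart was used by Thuijsman *et al.* (1995).

### THE ASSUMPTIONS

The alarm strategy shows what finite automata can do, and we do not offer it as a description of real bees. Its constants are very large and grow with $k$ and $1/\eta$. For a fixed finite community we have proved a guarantee over long finite horizons only.

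We have also assumed a common start. Some condition on the start is necessary. The map (2) has a fixed point by Brouwer's theorem, and by Theorem 2.3 this point is far from the IFD whenever the automaton matches accurately and the IFD is far from uniform. Hence no automaton succeeds from every initial distribution. Whether order $\log(1/\delta)$ states suffice from almost every initial distribution remains open.

## REFERENCES

ABRAHAMS, M. V. (1986). Patch choice under perceptual constraints: a cause for departures from an ideal free distribution. *Behav. Ecol. Sociobiol.* **19,** 409–415.

BECKMANN, M., MCGUIRE, C. B. & WINSTEN, C. B. (1956). *Studies in the Economics of Transportation.* New Haven: Yale University Press.

BOURSIER, E. & PERCHET, V. (2019). SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. *Adv. Neural Inf. Process. Syst.* **32.** arXiv:1809.08151.

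COLLINS, E. J., HOUSTON, A. I. & LANG, A. (2002). The ideal free distribution: an analysis of the perceptual limit model. *Evol. Ecol. Res.* **4,** 471–493.

COVER, T. M. & HELLMAN, M. E. (1970). The two-armed-bandit problem with time-invariant finite memory. *IEEE Trans. Inf. Theory* **16,** 185–195.

DORNHAUS, A., LYNCH, N., MALLMANN-TRENN, F., PAJAK, D. & RADEVA, T. (2018). Self-stabilizing task allocation in spite of noise. arXiv:1805.03691.

FRETWELL, S. D. & LUCAS, H. L. (1970). On territorial behavior and other factors influencing habitat distribution in birds. I. *Acta Biotheor.* **19,** 16–36.

GINZBURG, S. L., KRYLOV, V. YU. & TSETLIN, M. L. (1964). Example of a game of many identical automata. *Avtomat. i Telemekh.* **25,** 668–672.

HELLMAN, M. E. (1972). The effects of randomization on finite-memory decision schemes. *IEEE Trans. Inf. Theory* **18,** 499–502.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **58,** 13–30.

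KENNEDY, M. & GRAY, R. D. (1993). Can ecological theory predict the distribution of foraging animals? A critical analysis of experiments on the ideal free distribution. *Oikos* **68,** 158–166.

LEIGHTON, F. T. & RIVEST, R. L. (1986). Estimating a probability using finite memory. *IEEE Trans. Inf. Theory* **32,** 733–742.

O'CINNEIDE, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* **65,** 109–120.

ROBBINS, H. (1956). A sequential decision problem with a finite memory. *Proc. Natl Acad. Sci. U.S.A.* **42,** 920–923.

SU, L., ZUBELDIA, M. & LYNCH, N. (2018). Collaboratively learning the best option, using bounded memory. arXiv:1802.08159.

THUIJSMAN, F., PELEG, B., AMITAI, M. & SHMIDA, A. (1995). Automata, matching and foraging behavior of bees. *J. theor. Biol.* **175,** 305–316.

TSODYKS, M., UZIEL, A. & MARKRAM, H. (2000). Synchrony generation in recurrent networks with frequency-dependent synapses. *J. Neurosci.* **20,** RC50.

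WILKERSON, G. J. (2026). A learner-free swarm approximates the explore–exploit equilibrium allocation. arXiv:2610.25113.
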